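# Policy Optimization and Swap Regret: Where the Reduction to Adversarial Learning Breaks Down

Claude

*Autonomous unpublished manuscript*

## Abstract

Running an adversarial-learning strategy on advantage functions, state by state, controls the external, strongly adaptive, and tracking regrets in adversarial Markov decision processes [MDPs]. We show that swap regret behaves differently, even with known deterministic transitions and fully observed rewards.

The problem is statistically easy: with $S$ states, $A$ actions, and horizon $H$, a deterministic strategy has swap regret $O\bigl(H\sqrt{SAH\,T\ln A}\bigr)$ after $T$ episodes. Our main result is that it is computationally intractable, provided that pseudorandom functions exist in $\mathrm{NC}^1$. For all fixed $\gamma>0$ and $d$, there are MDPs with $O(\log H)$ states and actions in which every deterministic polynomial-time strategy suffers swap regret at least $H^{1-\gamma}T$ after $T=H^d$ episodes. The trivial upper bound is $HT$. Randomized strategies suffer the same regret when the environment sees their policies, and they fail to control the sequential version of swap regret even when the environment is oblivious.

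We also show, with no complexity assumption, that guarantees independent of $S$ require a number of episodes exponential in $H$. Adversarial learning on advantage functions, with one time scale per stage, matches this bound up to a logarithmic factor in the exponent.

## 1 Introduction

This article is about the limits of a reduction. In an episodic adversarial MDP, one may place an adversarial-learning strategy in each state and feed it with the advantage function of the policy just played. Jonckheere, Mignacco and Stoltz (2025) call this scheme Adv2. They show that it works with any such strategy, that its regret does not depend on the number of states, and that it inherits strongly adaptive and tracking regret bounds. Their results suggest that an MDP with fixed transition kernels is no harder than a collection of expert problems.

One classical criterion is missing from their list: swap regret, which leads to correlated equilibria in games. We prove that the suggestion is false for this criterion, and that the failure extends from Adv2 to polynomial-time strategies in general.

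### 1.1 Brief literature review

**Adversarial MDPs.** The reduction goes back to Even-Dar et al. (2009); see also Shani et al. (2020). External regret is now well understood, including under unknown transitions (Tiapkin et al., 2025; Li and Tsuchiya, 2026a,b). The hardness results that we know of in the tabular case rely on transitions that are changed by an adversary or by other players (Abbasi-Yadkori et al., 2013; Liu et al., 2022; Foster et al., 2023).

**Swap regret.** For experts, swap regret is efficiently controlled at rate $\sqrt T$ (Stoltz and Lugosi, 2005; Blum and Mansour, 2007). We use the extension to Markov policies studied by Erez et al. (2023), who control it in Markov games when all players run their algorithm. Its sequential version is modeled on the observable sequential rationality of Morrill et al. (2021). Their algorithms work on game trees, and the tree obtained by unfolding an MDP has size exponential in $H$.

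**Lower bounds.** Two obstacles to swap-type guarantees are known.

The first is statistical. If deviations are arbitrary functions of the whole pure strategy, exponentially many rounds are needed (Dagan et al., 2024; Peng and Rubinstein, 2024; Daskalakis et al., 2024). The second is the hardness of computing fixed points of the deviations (Hazan and Kale, 2007; Zhang et al., 2024).

Neither applies here. Our deviations have short descriptions, and their fixed points are invariant distributions of small Markov chains.

**Borrowed techniques.** Nested time scales, and environments that traverse a randomly labeled tree, are central in Dagan et al. (2024) and Peng and Rubinstein (2024). Hiding a cryptographic computation in an automaton that reads repeated copies of its input follows Kearns and Valiant (1994). Blum (1994) obtained cryptographic hardness for online learning from examples presented in counting order. In those two works, the environment supplies the inputs. Here a deviation reads only the actions of the learner, so the main difficulty is to force the learner to supply hard inputs itself.

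### 1.2 Contributions and outline of this article

Section 2 defines swap regret and sequential swap regret.

**Upper bounds.** Section 3 shows that Adv2, with one time scale per stage, controls both criteria at rate $T^{1-1/(2H)}$, independently of $S$. It also shows that a bound $\mathrm{poly}(S,A,H)\sqrt T$ is achievable with unlimited computation.

**An unconditional lower bound.** Section 4 introduces our method and proves that no strategy achieves a bound of the form $\mathrm{poly}(H,A,\ln S)\,T^{1-\alpha}$ with $\alpha>0$.

**Core result.** Section 5 proves, under a standard cryptographic assumption, that no polynomial-time strategy achieves a bound $\mathrm{poly}(S,A,H)\,T^{1-\alpha}$.

**Extension.** Section 6 gives a version of this result with a constant number of states and actions. Under a stronger assumption, it lasts for $2^{H^{\beta}}$ episodes.

The lower bounds leave one case open: the non-sequential swap regret of privately randomized strategies against an oblivious environment. We return to it in Section 7.

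## 2 Setting and aims

**Notation.** We write $[n]=\{1,\dots,n\}$. The set of binary words of length $0$ to $n-1$ is denoted by $\{0,1\}^{<n}$, and the length of a word $v$ by $|v|$.

**Setting.** The MDP has $H$ stages, a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A\geq 2$ actions, and an initial state $s_1$. Its transition kernels are the same in all episodes.

A policy $\pi$ draws the action of stage $h$ in state $s$ from a distribution $\pi_h(\cdot|s)$, independently of the past. Given reward functions $r=(r_h)_{h\in[H]}$, the value $V_h^{\pi,r}(s)$ is the expected total reward from stage $h$ and state $s$ on. We denote by $\mu_h^\pi$ the distribution of the state at stage $h$. It depends on $\pi$ only through the stages before $h$.

> **Box A: Protocol**
>
> The learner knows the transition kernels and the number $T$ of episodes.
>
> For $t=1,\dots,T$:
> 1. The learner picks a policy $\pi_t$, possibly at random.
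> 2. The environment reveals reward functions $r_{t,h}:\mathcal S\times\mathcal A\to[0,1]$, for $h\in[H]$.

An environment is *oblivious* if it draws all rewards beforehand, independently of the coin tosses of the learner. It is *reactive* if it picks $r_t$ after seeing $\pi_t$. Against a deterministic strategy, such as Adv2, the two are equivalent, because the interaction can be simulated in advance.

A strategy is *polynomial-time* if it outputs tables of rational probabilities, in total time polynomial in $S$, $A$, $H$, $T$ and in the bit length of the numbers it receives.

### 2.1 Aim: swap regret

A *modification* is a collection $\phi$ of maps $\phi_h:\mathcal S\times\mathcal A\to\mathcal A$, for $h\in[H]$. The policy $\phi\circ\pi$ draws $a\sim\pi_h(\cdot|s)$ and then plays $\phi_h(s,a)$. Let

$$
\Delta_{t,h}(\phi)=\sum_{s\in\mathcal S}\mu_h^{\phi\circ\pi_t}(s)\Bigl(V_h^{\phi\circ\pi_t,r_t}(s)-V_h^{\pi_t,r_t}(s)\Bigr).
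$$

The *swap regret* and the *sequential swap regret* are

$$
R_T^{\mathrm{sw}}=\max_\phi\sum_{t=1}^T\Bigl(V_1^{\phi\circ\pi_t,r_t}(s_1)-V_1^{\pi_t,r_t}(s_1)\Bigr)
\qquad\text{and}\qquad
R_T^{\mathrm{seq}}=\max_{\phi,\,h}\sum_{t=1}^T\Delta_{t,h}(\phi).
$$

The first criterion corresponds to $h=1$. It gives back the usual regret if the maps $\phi_h(s,\cdot)$ are required to be constant.

The second criterion asks that, whichever modification was used before stage $h$, returning to the learner's policy is as good as continuing with the modification. We have $0\leq R_T^{\mathrm{sw}}\leq R_T^{\mathrm{seq}}\leq HT$.

### 2.2 Additional notation

Let $A_h^{\pi,r}(s,a)=Q_h^{\pi,r}(s,a)-V_h^{\pi,r}(s)$ be the advantage function, where $Q_h^{\pi,r}(s,a)$ is the value of playing $a$ and then following $\pi$. It is bounded by $H-h+1$ in absolute value and has mean zero under $\pi_h(\cdot|s)$.

The performance difference lemma (Kakade and Langford, 2002), in the form of Jonckheere et al. (2025, Lemma 1), states that

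$$
\Delta_{t,h}(\phi)=\sum_{h'=h}^H\sum_{s\in\mathcal S}\mu_{h'}^{\phi\circ\pi_t}(s)\sum_{a\in\mathcal A}\pi_{t,h'}(a|s)\,A_{h'}^{\pi_t,r_t}\bigl(s,\phi_{h'}(s,a)\bigr).\tag{1}
$$

The analysis of Adv2 needs the weights $\mu_{h'}$ to be constant in $t$. In (1) they move with the learner's own policy, as in the weighted regret of Erez et al. (2023).

## 3 What does transfer: two upper bounds

**Contributions of this section.** *We give two deterministic strategies, which serve as benchmarks for the lower bounds. The first is efficient but learns slowly. The second learns quickly but is inefficient.*

### 3.1 Adv2 with one time scale per stage

**Definition 1.** A deterministic adversarial-learning strategy has swap regret bound $B_{M,A}$ over $M$ rounds if the following holds. For every known $\rho>0$ and all reward vectors $g_1,\dots,g_M\in[-\rho,\rho]^{\mathcal A}$, its weights $w_1,\dots,w_M$ satisfy

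$$
\max_{\xi:\mathcal A\to\mathcal A}\ \sum_{i=1}^M\sum_{a\in\mathcal A}w_i(a)\bigl(g_i(\xi(a))-g_i(a)\bigr)\leq 2\rho\,B_{M,A}.
$$

Blum and Mansour (2007) give an efficient strategy with $B_{M,A}=O(\sqrt{MA\ln A})$.

Let $T=M^H$. For stage $h$, cut time into periods of $M^{H-h+1}$ episodes, and cut each period into $M$ batches of equal length. In each state, restart the adversarial-learning strategy at the beginning of each period. Play its current weights throughout a batch, and then feed it with the average of the vectors $A_h^{\pi_t,r_t}(s,\cdot)$ over this batch.

**Theorem 1.** *This version of Adv2 ensures that*

$$
R_T^{\mathrm{seq}}\leq H(H+1)\,\frac{B_{M,A}}{M}\,T .
$$

*With the strategy of Blum and Mansour, the bound is $O\bigl(H^2\sqrt{A\ln A}\;T^{1-1/(2H)}\bigr)$.*

*Proof.* During a period of stage $h$, the policies of all earlier stages are frozen, so $\mu_h^{\phi\circ\pi_t}$ is constant. Advantages have mean zero, so Definition 1 applies in each state. It shows that the stage-$h$ term of (1), summed over the period, is at most $M^{H-h}\cdot 2(H-h+1)B_{M,A}$. We sum over the $M^{h-1}$ periods and over the stages. ∎

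### 3.2 Square-root regret with unlimited computation

The next result follows the fixed-point method of Stoltz and Lugosi (2007) and Gordon et al. (2008).

**Theorem 2.** *There is a deterministic strategy with*

$$
R_T^{\mathrm{seq}}\leq H\sqrt{2T\,(SAH\ln A+\ln H)} .
$$

*Proof.* Run exponential weights over the $K=HA^{SAH}$ pairs $(\phi,h_0)$, with gains $\Delta_{t,h_0}(\phi)\in[-H,H]$. Let $\nu_t$ be its weights. Its regret is at most $H\sqrt{2T\ln K}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). It therefore suffices to pick $\pi_t$ so that the $\nu_t$-average of the gains vanishes for every $r_t$.

We define $\pi_t$ stage by stage. Once the stages before $h$ are defined, so are, for each state $s$, the numbers

$$
\omega(\phi)=\mu_h^{\phi\circ\pi_t}(s)\sum_{h_0\leq h}\nu_t(\phi,h_0).
$$

If they all vanish, $\pi_{t,h}(\cdot|s)$ is arbitrary. Otherwise, let it be an invariant distribution of the Markov chain that moves from $a$ to $\phi_h(s,a)$, where $\phi$ is drawn proportionally to $\omega$. Then

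$$
\sum_\phi\omega(\phi)\sum_a\pi_{t,h}(a|s)A_h^{\pi_t,r_t}\bigl(s,\phi_h(s,a)\bigr)=\Bigl(\sum_\phi\omega(\phi)\Bigr)\sum_a\pi_{t,h}(a|s)A_h^{\pi_t,r_t}(s,a)=0 .
$$

Summing over $h$ and $s$ and using (1) concludes the proof. ∎

For an explicit list of polynomially many modifications, this strategy only solves polynomially many small linear systems per episode. The hardness proved below thus does not come from fixed points.

## 4 Methodology: counters and passwords

**Contributions of this section.** *We introduce two tools used in all our lower bounds, and apply them to guarantees that do not depend on the number of states.*

The idea is to force the actions of the learner to reveal the binary expansion of $t$. Suppose that its first actions reveal the first $p-1$ bits. When bit $p$ turns to $1$, the environment starts rewarding a secret password attached to these $p-1$ bits. A modification chosen in hindsight knows this password, so the learner must play it from then on. Since the learner could not play it earlier, its actions now reveal bit $p$ as well.

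### 4.1 Answers and moves

From now on, $\mathcal A=\mathcal Y\times\mathcal Z$. An action consists of an *answer* $y$ and a *move* $z$, and the next state depends only on the current state and on the move.

The environment builds *raw rewards* $g_{t,h}:\mathcal S\times\mathcal Y\to\{0,1\}$. It reveals either these or the *centered rewards*

$$
r_{t,h}\bigl(s,(y,z)\bigr)=\frac{1+g_{t,h}(s,y)-\overline g_{t,h}(s)}{2},
\qquad\text{where}\quad
\overline g_{t,h}(s)=\sum_{y,z}\pi_{t,h}(y,z|s)\,g_{t,h}(s,y).
$$

Centering requires a reactive environment.

Under $\phi\circ\pi_t$, let $y_h$ be the answer drawn at stage $h$, and let $y'_h$ be the answer played after modification. The *gain* of $\phi$ at stage $h$ is

$$
\Gamma_h(\phi)=\sum_{t=1}^T\mathbb E^{\phi\circ\pi_t}\bigl[g_{t,h}(s_h,y'_h)-g_{t,h}(s_h,y_h)\bigr].
$$

We call $\phi$ an *$h$-test* if it keeps the answers before stage $h$, keeps the move at stage $h$, and is the identity after stage $h$. Its gains at the other stages are zero.

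**Lemma 1.**

*(a) With raw rewards, $R_T^{\mathrm{seq}}\geq\Gamma_h(\phi)$ for every $h$-test $\phi$.*

*(b) With centered rewards, $R_T^{\mathrm{sw}}\geq\frac12\sum_{h}\Gamma_h(\phi)$ for every modification $\phi$.*

*Proof.* (a) From a given state at stage $h$, the trajectory after stage $h$ has the same distribution under $\phi\circ\pi_t$ and under $\pi_t$. Hence $\sum_t\Delta_{t,h}(\phi)=\Gamma_h(\phi)$.

(b) We have $V_1^{\pi_t,r_t}(s_1)=H/2$. Under $\phi\circ\pi_t$, the conditional expectation of $g_{t,h}(s_h,y_h)$ given $s_h$ is $\overline g_{t,h}(s_h)$. Hence $\sum_tV_1^{\phi\circ\pi_t,r_t}(s_1)=HT/2+\frac12\sum_h\Gamma_h(\phi)$. ∎

### 4.2 Fresh passwords

Let $T<2^N$. We write each $t\in[T]$ in binary as $t_1\cdots t_N$, most significant bit first, and set $t_{<p}=t_1\cdots t_{p-1}$.

Each word $v\in\{0,1\}^{<N}$ has a *password* $\sigma(v)$. We say that episode $t$ *uses* the passwords $\sigma(t_{<p})$ such that $t_p=1$. Let $p_t$ be the last position with $t_p=1$, and let

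$$
F_t=\{p\in[N]:t_p=0\}\cup\{p_t\}.
$$

**Lemma 2.** *Suppose that the passwords are independent of each other and of the coin tosses of the learner. Suppose also that each $r_\tau$ is determined by $\tau$, $\pi_\tau$, and the passwords used at episode $\tau$. Then $\pi_t$ is independent of $\sigma(t_{<p})$ for every $p\in F_t$.*

*Proof.* The first episode that uses $\sigma(v)$ has binary expansion $v10\cdots0$. For $v=t_{<p}$, this number exceeds $t$ if $t_p=0$, and equals $t$ if $p=p_t$. By induction, $\pi_t$ is determined by the coin tosses and by the passwords used before episode $t$. ∎

### 4.3 Guarantees independent of the number of states

**Theorem 3.** *For every $H\geq2$, there is a deterministic MDP with $A=4H^4$ and $S\leq(2H^2)^H$ such that, for all $T<2^H$ and all strategies:*

*(a) $\mathbb E[R_T^{\mathrm{seq}}]\geq T/(2H)$ against an oblivious environment;*

*(b) $\mathbb E[R_T^{\mathrm{sw}}]\geq T/(4H)$ against a reactive environment.*

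*Proof.* Let $\mathcal Y=\mathcal Z=[2H^2]$. The state is the word formed by the past moves. Take $N=H$, and draw the passwords independently and uniformly in $\mathcal Y$.

Call a state $(z_1,\dots,z_{h-1})$ *up to date* at episode $t$ if $z_p=\sigma(t_{<p})$ for all $p<h$ with $t_p=1$. Set $g_{t,h}(s,y)=1$ if $t_h=1$, the state $s$ is up to date, and $y=\sigma(t_{<h})$. Set it to $0$ otherwise. Lemma 2 applies to these rewards, whether raw or centered.

A state $s=(z_1,\dots,z_{h-1})$ is decoded into the word $c(s)=c_1\cdots c_{h-1}$ given by $c_p=\mathbf 1\{z_p=\sigma(c_1\cdots c_{p-1})\}$. Let $\phi^h$ be the $h$-test that maps $(y,z)$ to $(y,y)$ before stage $h$, and to $\bigl(\sigma(c(s)),z\bigr)$ at stage $h$.

Let $P_t$ be the distribution of $(y_1,\dots,y_H)$ when $\pi_t$ is modified by $(y,z)\mapsto(y,y)$ at all stages. It depends only on $\pi_t$. Call position $p$

- a *miss* if $t_p=1$ and $y_p\neq\sigma(t_{<p})$;
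- *lucky* if $t_p=0$ and $y_p=\sigma(t_{<p})$.

If $s_h$ is up to date and no position is lucky, then $c(s_h)=t_{<h}$, by induction on the positions. The contribution of episode $t$ to $\Gamma_h(\phi^h)$ is therefore at least

$$
P_t(\text{the first miss is at }h)-P_t(\text{some position is lucky}).
$$

By Lemma 2, each event $\{y_p=\sigma(t_{<p})\}$ with $p\in F_t$ has expected $P_t$-probability $1/(2H^2)$. We apply this to $p_t$, and to the at most $H-1$ positions with $t_p=0$. Summing over $h$ and $t$ gives

$$
\mathbb E\Bigl[\sum_{h=1}^H\Gamma_h(\phi^h)\Bigr]\geq T\Bigl(1-\frac{1+H(H-1)}{2H^2}\Bigr)\geq\frac T2 .
$$

Thus $\mathbb E[\max_h\Gamma_h(\phi^h)]\geq T/(2H)$, and Lemma 1 yields both claims. ∎

With $A=4H^4$ actions, Theorem 1 brings the regret per episode below $1/(4H)$ after $2^{O(H\ln H)}$ episodes, whatever the number of states. Theorem 3 shows that no strategy does so in fewer than $2^H$ episodes.

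## 5 Core result: polynomial-time strategies fail

**Contributions of this section.** *The tests above store the whole history and know exponentially many independent passwords. We now obtain the same effect with $O(\log H)$ states. Theorem 2 then guarantees a small regret, but no efficient strategy comes close to it.*

### 5.1 Assumption and statement

**Assumption 1** (pseudorandom functions in $\mathrm{NC}^1$)**.** For each $n$, there is a distribution $\mathcal F_n$ over functions $f:\{0,1\}^n\to\{0,1\}$ with the following two properties.

- Each $f$ is computed by a Boolean circuit of fan-in two and depth at most $c_0\log_2 n$, for a constant $c_0$.
- Consider any randomized algorithm that queries $f$ and runs in time polynomial in $n$. Its acceptance probabilities under $f\sim\mathcal F_n$ and under a uniformly random $f$ differ by $o(1)$.

This assumption follows from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption (Naor and Reingold, 2004).

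**Theorem 4.** *Under Assumption 1, fix $\gamma\in(0,1)$ and an integer $d\geq1$. There is a sequence of deterministic MDPs with $H\to\infty$, $S\leq\log_2H$, and $A=2S$ such that the following holds for $T=H^d$. Every polynomial-time strategy, possibly randomized, suffers with probability $1-o(1)$:*

*(a) $R_T^{\mathrm{seq}}\geq H^{-\gamma}\,T$ against an oblivious environment that does not depend on the strategy;*

*(b) $R_T^{\mathrm{sw}}\geq H^{1-\gamma}\,T$ against a reactive environment.*

*In particular, for large $H$, every deterministic polynomial-time strategy has $R_T^{\mathrm{sw}}\geq H^{1-\gamma}T$ on some fixed sequence of rewards.*

Taking $d$ large rules out all bounds $\mathrm{poly}(S,A,H)\,T^{1-\alpha}$ with $\alpha>0$. In the same MDPs, Theorem 2 bounds both regrets by $\widetilde O(H^{3/2}\sqrt T)$.

A test with few states cannot remember the bits of $t$. We will therefore reward the learner for writing these bits again and again, so that a test can compute a password as it reads them.

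### 5.2 The construction

**Branching programs.** By Barrington (1989), there is a polynomial $\ell=\ell(n)$ such that each $f$ in the support of $\mathcal F_n$ is computed by a program of $\ell$ instructions. The program acts on a register with values in $[5]$, initially equal to $1$. Each instruction reads one input bit and updates the register accordingly. The final content of the register determines $f(x)$.

We devote one pass over $x$ to each instruction. Then $f(x)$ is computed by a five-state, time-dependent automaton that reads $\ell$ consecutive copies of $x$.

**Passwords.** Fix integers $k,b\geq1$, set $N=kb$, and assume that $2^{n-N}>n$. For $v\in\{0,1\}^{<N}$ and $i\in[n]$, let $x(v,i)\in\{0,1\}^n$ be the word $v10\cdots0$ of length $N$, followed by the binary expansion of $i$. This encoding is injective. The password $\sigma(v)\in\{0,1\}^n$ has bits

$$
\sigma_i(v)=f\bigl(x(v,i)\bigr).
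$$

**States and actions.** There are ten *reading states*, forming the set $\mathcal Q=\{0,1\}\times[5]$. There are also $2b$ *waiting states* $\langle q,c\rangle$, with $q\in[b]$ and $c\in\{0,1\}$. The initial state is $s^\circ=(0,1)\in\mathcal Q$.

Answers are bits, and the move names the next state: $\mathcal Y=\{0,1\}$ and $\mathcal Z=\mathcal S$.

**Stages.** A *gadget* consists of $n$ parts. Each part is made of a run of $\ell n$ *input stages*, one *password stage*, and a second run of $\ell n$ input stages. A gadget thus has $D=n(2\ell n+1)$ stages.

An episode consists of one opening stage followed by $k$ *levels*. Level $j$ contains one gadget $(j,u)$ for each label $u\in\{0,1\}^{<b}$. The gadgets appear in preorder: first $u$, then the labels that start with $u0$, then those that start with $u1$. The number of stages is

$$
L=1+k(2^b-1)D .
$$

**Targets and rewards.** Consider a position $p=(j-1)b+q$, with $j\in[k]$ and $q\in[b]$. At episode $t$, it is *served* by the gadget $(j,u)$ with $u=t_{(j-1)b+1}\cdots t_{p-1}$. The stages in part $i$ of this gadget receive *targets* as follows.

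- In each of the two runs of input stages, the targets spell $\ell$ copies of $x(t_{<p},i)$.
- If $t_p=1$, the password stage has target $\sigma_i(t_{<p})$.

No other stage has a target at episode $t$. We set $g_{t,h}(s,y)=1$ if stage $h$ has a target equal to $y$, and $g_{t,h}(s,y)=0$ otherwise. These rewards involve only the passwords used at episode $t$.

Let $I_h$ be the set of episodes at which stage $h$ has a target. We record one property for later use.

> (P) Over the episodes in $I_h$, the target of an input stage $h$ of level $j$ is either constant, or equal to $t_{p'}$ for a fixed position $p'\leq(j-1)b$.

Indeed, the other bits of $x(t_{<p},i)$ are determined by $j$, $u$, and $i$.

### 5.3 A deterministic inequality

In this subsection, we fix $f$ in the support of $\mathcal F_n$, a number $T<2^N$, and arbitrary policies $\pi_1,\dots,\pi_T$. We introduce three quantities.

The *error* at stage $h$ is

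$$
e_{t,h}=\sum_{s\in\mathcal Q}\pi_{t,h}(\text{answer}\neq\text{target}\mid s)\quad\text{if }t\in I_h,\qquad e_{t,h}=0\quad\text{otherwise.}
$$

The *luck* $G$ measures how well the learner predicts fresh passwords. Let $h_1,\dots,h_n$ be the password stages of the gadget that serves $p$ at episode $t$. We set

$$
G_{t,p}=\prod_{i=1}^n\pi_{t,h_i}\bigl(\text{answer}=\sigma_i(t_{<p})\mid s^\circ\bigr),\qquad G_t=\sum_{p\in F_t}G_{t,p},\qquad G=\sum_{t=1}^TG_t .
$$

Finally, $\Gamma^\star\geq0$ is the largest gain $\Gamma_h(\phi)$ over all $h\geq2$ and all $h$-tests whose move at the opening stage is constant.

**Proposition 1.** *We have $\;T\leq(111\,bD)^k\,\bigl(G+240\,L\,\Gamma^\star\bigr)$.*

So either the learner predicts fresh passwords, or some test has a large gain.

The proof uses *routers*. A router is a modification that keeps all answers, has a constant move at the opening stage, and picks each later move as a function of the stage, the state, and the answer drawn. It is thus a time-dependent automaton that reads the answers of the learner. It *guesses* the target of stage $h$ through some function of the state $s_h$ that it reaches.

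**Lemma 3.** *Suppose that a router guesses the target of stage $h$ with error probability $\eta_t$ at each episode $t\in I_h$. Then*

$$
\sum_{t=1}^Te_{t,h}\leq10\sum_{t\in I_h}\eta_t+20\,\Gamma^\star .
$$

*Proof.* Fix $s\in\mathcal Q$. For each $c\in\{0,1\}$, define an $h$-test as follows.

- Before stage $h-1$, it follows the router.
- At stage $h-1$, it moves to $s$ if the move of the router would yield the guess $c$, and to some other state otherwise.
- At stage $h$, it replaces the answer by $c$ in state $s$, and changes nothing in the other states.

Fix $t\in I_h$, and let $\varepsilon$ be the probability that $\pi_{t,h}(\cdot|s)$ draws a wrong answer. The test with $c$ equal to the target gains $(1-\eta_t)\varepsilon$ at this episode. The other test gains $-\eta_t(1-\varepsilon)$. The sum of the two gains is

$$
(1-\eta_t)\varepsilon-\eta_t(1-\varepsilon)=\varepsilon-\eta_t .\tag{2}
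$$

Both gains vanish for $t\notin I_h$. The sum of (2) over $I_h$ is therefore at most $2\Gamma^\star$. We conclude by summing over the ten reading states. ∎

We say that a *slip* occurs at stage $h$ if this stage has a target, the state is a reading state, and the answer drawn is wrong. Under any router, a slip has probability at most $e_{t,h}$. We denote by $E_{t,j}$ the sum of the $e_{t,h}$ over the stages of level $j$.

**Lemma 4.** *For each position $p=(j-1)b+q$, there is a router whose state, at all stages after level $j$, records a bit that differs from $t_p$ with probability at most $E_{t,j}+G_t$.*

*Proof.* We first describe how the router *processes* a gadget. For $i=1,\dots,n$, it does the following.

1. It waits in $s^\circ$ until the password stage of part $i$.
2. It stores the answer drawn there in the first coordinate of its state.
3. It runs the program for $f$, in the second coordinate, on the answers of the next $\ell n$ stages.
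4. If the result differs from the stored answer, processing stops and the gadget *returns* $0$.

If all $n$ comparisons succeed, the gadget returns $1$.

The router stays in $s^\circ$ until level $j$, and then processes the gadget with empty label. When a gadget $(j,u)$ returns $c$, the router moves to $\langle|u|+1,c\rangle$. If $|u|+1=q$, it stays there for good, and $c$ is the recorded bit.

Otherwise, it waits for the next gadget whose label has length $|u|+1$ and ends with $c$. By the preorder, this gadget is $(j,uc)$. The router moves to $s^\circ$ at its first stage and processes it. Every move described depends only on the stage, the state, and the answer.

Suppose now that no slip occurs in level $j$ and that the recorded bit is wrong. Let $p'$ be the first position after $(j-1)b$ for which the returned bit differs from $t_{p'}$. The earlier bits are correct, so the gadget processed is the one that serves $p'$. Its inputs were read without slips, so the stored answers were compared to the true bits of $\sigma(t_{<p'})$.

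If $t_{p'}=1$, the password stages have targets. Their answers are then correct and the gadget returns $1$, a contradiction. Hence $t_{p'}=0$, so that $p'\in F_t$, and the gadget returned $1$. This means that its $n$ password stages were all entered in $s^\circ$ and produced the bits of $\sigma(t_{<p'})$. By successive conditioning, this event has probability at most $G_{t,p'}$.

A union bound over the slips and over $p'$ concludes the proof. ∎

*Proof of Proposition 1.* Let

$$
Z_{t,j}=G_t+\sum_{j'\leq j}E_{t,j'}\qquad\text{and}\qquad Z_j=\sum_{t=1}^TZ_{t,j},
$$

so that $Z_0=G$. Let $U_j$ and $W_j$ be the sums of the $e_{t,h}$ over all episodes and over, respectively, the input stages and the password stages of level $j$. Then $Z_j=Z_{j-1}+U_j+W_j$.

*Input stages.* By (P) and Lemma 4, the target of an input stage of level $j$ can be guessed with error probability at most $Z_{t,j-1}$. At each episode, only $b$ gadgets of level $j$ have targets, hence at most $bD$ stages. Summing Lemma 3 over the input stages gives

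$$
U_j\leq10\,bD\,Z_{j-1}+20\,L\,\Gamma^\star .
$$

*Password stages.* A router can guess the target of a password stage by running the program for $f$, in the states $\{0\}\times[5]$, on the preceding run of input stages. It errs only if a slip occurs in that run. Distinct password stages use disjoint runs, so Lemma 3 gives

$$
W_j\leq10\,U_j+20\,L\,\Gamma^\star .
$$

*Recursion.* Set $C=111\,bD$ and $X=240\,L\,\Gamma^\star$. The two bounds yield $Z_j\leq CZ_{j-1}+X$. Since $C\geq2$, we get $Z_j+X\leq C(Z_{j-1}+X)$, and therefore $Z_k\leq C^k(G+X)$.

*Conclusion.* At episode $t$, the password stages $h_1,\dots,h_n$ of the gadget that serves $p_t$ have targets. Hence $G_{t,p_t}\geq1-\sum_ie_{t,h_i}$. As $p_t\in F_t$, this shows that $Z_{t,k}\geq1$. Thus $Z_k\geq T$. ∎

**Remark 1.** Each level multiplies the errors by $111\,bD$, while it multiplies the admissible number of episodes by $2^b$. The tree of gadgets inside a level is what makes the second factor much larger than the first. This is why the proof tolerates a learner that spreads its errors arbitrarily across episodes and stages.

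### 5.4 Proof of Theorem 4

**Parameters.** Let

$$
m=\lceil4/\gamma\rceil,\qquad k=2md+1,\qquad b=\lceil2k\log_2D\rceil ,
$$

and let $n\to\infty$. Then $b=O(\log n)$, and $L$ is polynomial in $n$. For large $n$, we have $2^{n-N}>n$ and

$$
(111\,bD)^k\leq D^{2k}\leq2^b\leq L\leq2^{2b}.
$$

We take $H=L^m$ and fill the episode with $L^{m-1}$ consecutive copies of the construction, all based on the same $f$. For large $n$,

$$
S=2b+10\leq\log_2H\qquad\text{and}\qquad T=H^d\leq2^{2bmd}<2^N .
$$

**Environments.** Both environments draw $f\sim\mathcal F_n$. The oblivious one reveals the raw rewards. The reactive one reveals the centered rewards, rounded down to multiples of $2^{-n}$. For given policies, this rounding changes the swap regret by at most $HT2^{-n}$.

**The luck is small.** Let $G^{\mathrm{tot}}$ be the sum of the quantities $G$ over the copies. Given query access to any function $f$, an algorithm can simulate the learner against either environment and decide whether $G^{\mathrm{tot}}>T/(2L)$. It runs in time polynomial in $n$.

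Suppose first that $f$ is uniformly random. The passwords are then independent and uniform on $\{0,1\}^n$. By Lemma 2, $\mathbb E[G_{t,p}]=2^{-n}$ for all $p\in F_t$. Markov's inequality gives

$$
\mathbb P\bigl(G^{\mathrm{tot}}>T/(2L)\bigr)\leq2HN\,2^{-n}=o(1).
$$

By Assumption 1, this probability is also $o(1)$ when $f\sim\mathcal F_n$.

**The regret is large.** Outside this event, Proposition 1 shows that every copy satisfies

$$
\Gamma^\star\geq\frac{T}{480\,L^2}.
$$

For (a), we apply Lemma 1(a) to the best test of the first copy. For large $n$, we get $R_T^{\mathrm{seq}}\geq T/L^3\geq H^{-\gamma}T$.

For (b), let $\phi$ use the best test in each copy. These tests have a constant move at the opening stage of their copy, so their gains do not depend on the state in which the copy is entered. By Lemma 1(b), for large $n$,

$$
R_T^{\mathrm{sw}}\geq\frac{L^{m-1}\,T}{960\,L^2}-HT2^{-n}\geq\frac{HT}{L^4}\geq H^{1-\gamma}\,T .\qquad∎
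$$

## 6 Extension: a constant number of states and actions

**Contributions of this section.** *A reactive environment can penalize errors before they accumulate. This removes the need for trees of gadgets, and extends the lower bound to many more episodes.*

**Theorem 5.** *Under Assumption 1, there is a deterministic transition kernel with $S=36$ and $A=72$, and a sequence of horizons $H\to\infty$, with the following property. For every $d\geq1$ and $T=H^d$, every polynomial-time strategy suffers, against a reactive environment,*

$$
R_T^{\mathrm{sw}}\geq\frac{T}{1200\,H^2}\qquad\text{with probability }1-o(1).
$$

*Suppose in addition that Assumption 1 holds against algorithms running in time $2^{n^\alpha}$, for some $\alpha\in(0,1)$. Then the same bound holds with $T=2^{\lceil H^\beta\rceil}$, for some $\beta>0$.*

*Proof.* We start from the construction of Section 5.2 with $b=1$ and $k=N=\lfloor n/2\rfloor$, which has $12$ states. We replace each stage other than the opening one by a *triple* of stages with the same target, so that $H=1+3kD$. We also add to the state a counter with values in $\{0,1,2\}$.

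Routers use the counter to compute the majority of the three answers of a triple. They treat this majority as the answer of the original stage.

We redefine $G_{t,p}$ accordingly. Its $i$-th factor is the probability that the $i$-th password triple has majority $\sigma_i(t_{<p})$, when it is entered in $(s^\circ,0)$ and only the counter is updated. Again $\mathbb E[G_{t,p}]=2^{-n}$ whenever $\sigma(t_{<p})$ is uniform and independent of $\pi_t$.

Let $\delta=1/(2H)$. Call a pair $(h,s)$ *faulty* at episode $t$ if stage $h$ has a target and $\pi_{t,h}(\cdot|s)$ draws a wrong answer with probability larger than $\delta$. The environment selects a faulty pair with the smallest $h$, if there is one. Its raw reward is the indicator of the correct answer at this pair, and is zero elsewhere. It reveals the centered rewards, rounded as before.

For each $h\geq2$, each state $s$, and each bit $c$, consider the test built in the proof of Lemma 3. We base it on the router used for stage $h$ in the proof of Proposition 1. This router finishes reading before the triple containing $h$, and then holds its guess. There are at most $72H$ such tests.

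We claim that their gains at episode $t$ sum to at least

$$
\delta-H\delta^2-G_t=\frac1{4H}-G_t .\tag{3}
$$

Suppose first that a pair $(h,s)$ is selected. Only its two tests have nonzero gains, and by (2), these sum to at least $\delta-\eta_t$. At every earlier stage with a target, the answer is wrong with conditional probability at most $\delta$ given the past. Each earlier triple with a target thus has a wrong majority with probability at most $3\delta^2$. There are at most $H/3$ triples, so the argument of Lemma 4 gives $\eta_t\leq H\delta^2+G_t$. This proves (3) in this case.

Suppose now that no pair is faulty. All gains are zero. Moreover, $G_t\geq G_{t,p_t}\geq1-H\delta^2\geq1/(4H)$, so (3) holds as well.

On the event $G\leq T/(8H)$, summing (3) over $t$ shows that some test gains at least $T/(576H^2)$. By Lemma 1(b), for large $n$,

$$
R_T^{\mathrm{sw}}\geq\frac{T}{1152\,H^2}-HT2^{-n}\geq\frac{T}{1200\,H^2}.
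$$

When $f$ is uniformly random and $T<2^N$, Lemma 2 and Markov's inequality bound the probability of the complementary event by $8HN2^{-n}=o(1)$. This event can be decided in time polynomial in $H$ and $T$.

For $T=H^d$, Assumption 1 therefore applies. For the second claim, $H$ is polynomial in $n$, so we may choose a rational $\beta>0$ with $H^\beta\leq n^{\alpha/2}$ for large $n$. Then $T<2^N$, and the simulation takes time at most $2^{n^\alpha}$ for large $n$. ∎

In these MDPs, Theorem 1 reaches any inverse-polynomial regret per episode after $2^{O(H\ln H)}$ episodes. Under the stronger assumption, no polynomial-time strategy can reduce this number to $2^{H^{o(1)}}$. With unlimited computation, polynomially many episodes suffice, by Theorem 2.

## 7 Limitations and future research directions

Our lower bounds on the sequential swap regret hold for all randomized strategies against oblivious environments. Those on the non-sequential swap regret use centered rewards. They hold for deterministic strategies, or when the environment sees the current policy.

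We do not know whether private randomization yields a bound $\mathrm{poly}(S,A,H)\,T^{1-\alpha}$ on $R_T^{\mathrm{sw}}$, in polynomial time, against oblivious environments. A randomized learner can deliberately play badly in the states that its sampled policy avoids. This makes it costly for a modification to use the state as a memory, and our argument does not exclude such strategies. Learners that play history-dependent policies are also outside our setting.

Two quantitative questions remain. The first is the best exponent of $T$ achievable by Adv2 for a fixed horizon; we do not claim that $1-1/(2H)$ is optimal. The second is to identify the transition kernels for which swap regret is tractable. Our constructions need states that retain information over many stages, so rapidly mixing kernels are natural candidates.
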